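# A CONVERSE FOR KERNEL RANDOM MATRICES OF CONCENTRATED DATA: THE EXAMPLE OF GAN LATENT DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel matrices of concentrated data have a spiked random matrix equivalent, which survives Lipschitz representations of the data. This paper asks whether the implication can be reversed. We consider $n\asymp p$ vectors of norm $O(\sqrt p)$ in $\mathbb R^p$, drawn from $k$ classes under the usual growth rates, and a family of kernels containing the Gaussian one. If the equivalent holds for every Lipschitz representation preserving these rates, then, up to a vanishing mass, the data are a mixture of at most $k+1$ exponentially concentrated vectors, at scale $o(p^{1/6})$. When $k\ge2$ and representations may depend on the class, we obtain a necessary and sufficient condition. For GANs with polynomially bounded Lipschitz constant, the same property requires a latent dimension $d\gg p^{2/3}$, and every such $d$ is attained. Finally, correcting one term of the equivalent extends it to generators with Lipschitz constant $o(\sqrt p/\log^2p)$, which allows a polylogarithmic latent dimension.

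***Index Terms***— Kernel methods, random matrix theory, concentration of measure, GANs, latent dimension.

## 1. INTRODUCTION

When the sample size $n$ and the dimension $p$ are comparable, kernel spectral clustering is usually analyzed by replacing the centered kernel matrix with a Gram matrix plus a low-rank term and a shift. Such operator norm equivalents were obtained in [2] for linear images of vectors with independent entries, and in [3] for Gaussian mixtures. Seddik, Tamaazousti and Couillet [1] extended them to mixtures of concentrated vectors. Their hypothesis is stable under Lipschitz maps, so it covers all Lipschitz representations of the data at once. They observed a good fit on CNN representations of generated and real images, and concluded that real data resemble concentrated vectors.

Later works treat Gram matrices of deep representations [4], coarser approximations of kernel matrices under concentration [5, 6], and polynomial sample sizes with independent coordinates [7, 8]. Gaussian equivalence and tail properties of generative models are studied in [9, 10]. The kernel results among these give sufficient conditions on the data, and we know of no converse.

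Two features of [1] call for one. First, its conclusion about real data reads the theorem backwards. *If the equivalent holds for all Lipschitz representations, must the data be a mixture of concentrated vectors?* Second, its generator has $100$ latent Gaussian variables, while $p=1024$. *How many latent variables does the equivalent need?*

We answer both questions for data of norm $O(\sqrt p)$ obeying the growth rates of Section 2, and for kernels such as the Gaussian one. A concentration mixture is indeed necessary, at the critical scale $p^{1/6}$ (Theorem 3). For $k\ge2$ and class-dependent representations there is an exact criterion, involving only two moments of Lipschitz functions (Theorem 2). Among generators with polynomially bounded Lipschitz constant, the critical latent dimension is $p^{2/3}$ (Theorem 4). The term responsible for these thresholds can be corrected (Theorem 1). Proofs are given in the appendices.

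*Notation*: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\circ$ the entrywise product, and $u^2=u\circ u$. We write $D_u$ for the diagonal matrix built on $u$, and $A^h$ for the open $h$-neighborhood of a set $A$. Constants $c,C>0$ do not depend on $p$, and "whp" means with probability tending to one. For $x\sim\mu$ and $r\ge2$, set
$$\sigma_r(\mu)=\sup_{F\ 1\text{-Lipschitz}}\big(\mathbb E|F(x)-\mathbb EF(x)|^r\big)^{1/r}.$$
These are versions of the observable diameter [11], and $\sigma_2^2$ is the spread constant of [12]. We call $\mu$ *$h$-concentrated* if for each 1-Lipschitz $F$ there is a number $M$ with $\mu(|F-M|>t)\le4e^{-t/h}$ for all $t>0$. Up to constants, this is the 1-exponential concentration of [1] at scale $h$.

**Remark 1.** *An $L$-Lipschitz map multiplies $\sigma_r$ and $h$ by at most $L$. An $h$-concentrated law has $\sigma_4\le Ch$, and $\mathcal N(0,I_d)$ is 1-concentrated. If $x\sim\mu$ and $y\sim\nu$, then $\sigma_r(\mu)\le\sigma_r(\nu)+2(\mathbb E\|x-y\|^r)^{1/r}$. If $\mu(A)\ge1/4$, Chebyshev's inequality gives*
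$$\mathbb E\operatorname{dist}(x,A)\le2\sigma_2(\mu),\qquad\big(\mathbb E\operatorname{dist}(x,A)^r\big)^{1/r}\le3\sigma_r(\mu).\tag{1}$$

## 2. MODEL SETTING AND ASSUMPTIONS

Fix $k\ge1$. Let $x_1,\dots,x_n\in\mathbb R^p$ be independent, with $n_\ell$ of them following the law $\mu_\ell$, $\ell\le k$. Define
$$\bar\mu=\sum_\ell\frac{n_\ell}n\mu_\ell,\quad\Sigma_\ell=\int xx^{\mathsf T}d\mu_\ell,\quad\tau=\frac2p\int\|x\|^2d\bar\mu,\quad\sigma_r=\max_\ell\sigma_r(\mu_\ell).$$
No concentration is assumed.

**Assumption 1** (Growth rate)**.** *There is $R\ge1$ such that, for all large $p$ and all $\ell$:*

*i. $1/R\le n/p\le R$ and $n_\ell\ge n/R$.*

*ii. $\|x\|\le R\sqrt p$ almost surely under $\mu_\ell$, and $\|\Sigma_\ell\|\le R^2$.*

*iii. $\tau\ge1/R$ and $|\operatorname{tr}\Sigma_\ell-p\tau/2|\le R\sqrt p$.*

The mixtures of [1] with $\tau$ bounded below are of this form, after a translation and the removal of an exponentially unlikely event. Some coordinate has variance bounded below, so $\sigma_4\ge\sigma_2\ge c$.

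**Assumption 2** (Kernel function)**.** *The function $f$ is fixed and belongs to $C^3([0,\infty))$.*

Let $K=\{f(\|x_i-x_j\|^2/p)\}_{i,j}$ and $P=I_n-\frac1n1_n1_n^{\mathsf T}$. Let $J\in\mathbb R^{n\times k}$ be the matrix of class indicators, and put
$$z_i=\frac{x_i}{\sqrt p},\quad Z=[z_1,\dots,z_n],\quad\psi_i=\|z_i\|^2-\frac\tau2,\quad T_{ab}=\frac{\operatorname{tr}\Sigma_a\Sigma_b}p.$$
With $f_0=f(0)-f(\tau)+\tau f'(\tau)$, the equivalent of [1] reads
$$\hat K=P\Big[-2f'(\tau)Z^{\mathsf T}Z+f''(\tau)\psi\psi^{\mathsf T}+\frac{2f''(\tau)}pJTJ^{\mathsf T}+f_0I_n\Big]P.\tag{2}$$
We say that *the equivalent holds* if $\|PKP-\hat K\|\to0$ in probability.

In [1], norms and second moments are centered class by class. This changes $\tau$ and $T$ by $O(1/p)$, and $\psi$ by a vector of norm $O_{\mathbb P}(p^{-1/2})$. It therefore changes $\hat K$ by $o_{\mathbb P}(1)$ whenever $\max_i|\psi_i|\to0$ in probability. That condition follows from our sufficient conditions, and also, for the kernels of our converses, from either form of the equivalent (Appendix C).

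A *conditional representation* is a sequence of tuples $(\Phi_1,\dots,\Phi_k)$ of $O(1)$-Lipschitz maps $\mathbb R^p\to\mathbb R^p$ such that the laws $(\Phi_\ell)_*\mu_\ell$ again satisfy Assumption 1, possibly with another $R$. It is *label-blind* if $\Phi_1=\dots=\Phi_k$. The first notion is modeled on a conditional generator and the second on a feature extractor. For a representation, $K$ and $\hat K$ are computed from the transformed mixture.

## 3. MAIN RESULTS

Our starting point is that every compactly supported law lies close to an exponentially concentrated one, at the scale given by the variance of its Lipschitz functions.

**Lemma 1** (Concentrated core)**.** *Let $\mu$ be compactly supported with $\sigma_2(\mu)>0$, and let $\gamma:\mathbb R_+\to\mathbb R_+$ be continuous and nondecreasing. There are a $72\sigma_2(\mu)$-concentrated law $\nu\le3\mu$ and a coupling $x\sim\mu$, $y\sim\nu$ such that*
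$$\mathbb E\gamma(\|x-y\|)\le\sup_{\mu(A)\ge1/4}\mathbb E\gamma(\operatorname{dist}(x,A)).$$

For log-concave laws, variance bounds imply exponential concentration without moving any mass [13]. Lemma 1 needs no convexity. It combines transport duality with the graph-theoretic device of deleting a maximal non-expanding set; see [14].

Next, define the *corrected equivalent* $\tilde K$ by replacing $f''(\tau)\psi\psi^{\mathsf T}$ in (2) with
$$N=\{f(\|z_i\|^2+\|z_j\|^2)\}_{i,j}.$$
Keeping the norms inside $f$ is familiar from approximations of $K/n$ under elliptical noise [15]. Here we need an error that vanishes without division by $n$.

**Theorem 1** (Corrected equivalent)**.** *Let Assumptions 1 and 2 hold, and let $h\ge1$, $\delta\ge0$. Suppose that each $\mu_\ell$ can be coupled with an $h$-concentrated law $\nu_\ell\le3\mu_\ell$ so that $\mathbb E\|x-y\|^4\le\delta^4$. Then, for large $p$,*
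$$\mathbb E\|PKP-\tilde K\|\le C\Big(\frac{h\log^2p}{\sqrt p}+\frac\delta{p^{1/4}}\Big),$$
*where $C$ depends only on $R$ and $f$. In particular, Assumptions 1 and 2 alone give*
$$\mathbb E\|PKP-\tilde K\|\le C\sigma_4\,p^{-1/4}.\tag{3}$$

The concentration scale, which is bounded in [1], may thus come within a polylogarithmic factor of the diameter of the data. The original equivalent is more demanding. To state converses we must exclude kernels such as linear ones, for which (2) is an identity.

**Assumption 3** (Curvature)**.** *On $(0,\infty)$, $f''>0$ and $f'''\ne0$.*

This covers $f(t)=e^{-t}$, used in [1], and every nonconstant completely monotone $f$ satisfying Assumption 2.

**Theorem 2** (Exact criterion)**.** *Let Assumptions 1–3 hold and $k\ge2$. The following are equivalent.*

*(i) The equivalent holds for every conditional representation.*

*(ii) There are laws $\mu'_\ell$ at total variation distance $o(1/n)$ from $\mu_\ell$ such that $\sigma'_r=\max_\ell\sigma_r(\mu'_\ell)$ satisfy*
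$$\sigma_2'\,(\sigma_4')^2=o(\sqrt p).$$

*In that case $\sigma_2=o(p^{1/6})$ and $\sigma_4=o(p^{1/4})$. The implication (ii)$\Rightarrow$(i) needs neither $k\ge2$ nor Assumption 3.*

A change of $o(1/n)$ in total variation is invisible to the sample, so any exact criterion must allow it. When $\sigma_4=O(\sigma_2)$, the criterion reduces to $\sigma_2=o(p^{1/6})$. When $\sigma_2=O(1)$, as in [1], it reduces to the fourth moment condition $\sigma_4^4=o(p)$.

The next result uses label-blind maps only, and recovers the mixture model itself.

**Theorem 3** (Necessity of a concentration mixture)**.** *Let Assumptions 1–3 hold and $k\ge1$. Suppose that the equivalent holds for every label-blind representation. Then there are $h=o(p^{1/6})$ and disjoint sets $V_1,\dots,V_m$, with $m\le k+1$, such that $\bar\mu(V_1\cup\dots\cup V_m)\to1$ and each $\bar\mu(\cdot\mid V_j)$ is $h$-concentrated.*

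The proof shows that the data cannot contain $k+2$ groups of non-vanishing mass at mutual distances of order $p^{1/6}$. Deducing a decomposition into concentrated pieces from such a separation bound is in the spirit of [11, 16].

**Remark 2.** *The extra component can occur.* Take $k=1$, $f(t)=e^{-t}$, and the even mixture of the uniform laws on the spheres of radii $\sqrt p\pm p^{1/5}$. For any representation, concentration on the sphere gives $\psi_i=\pm\lambda+\xi_i$, where $\lambda=O(p^{-3/10})$ is deterministic and each $L^r$ norm of $\xi_i$ is $O(p^{-1/2})$. Expanding $N$ to third order yields
$$\|\tilde K-\hat K\|\le C\|\psi\|\big(\|P\psi^2\|+\|\psi^3\|\big)=O_{\mathbb P}(p^{-1/10}).$$
Since $\sigma_4=O(p^{1/5})$, the equivalent holds by (3). Yet Theorem 3 needs two pieces here. This example also shows that the converse in Theorem 2 fails for $k=1$.

## 4. APPLICATION TO GAN-GENERATED IMAGES

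The Lipschitz constant of a generator bounds $\sigma_2$ from above. This bound can be very loose, so a large Lipschitz constant does not by itself rule out concentration. We need a lower bound on $\sigma_2$ that depends only weakly on that constant.

**Lemma 2** (Concentration needs latent dimension)**.** *Let $x=G(\omega)$ be bounded and nonconstant, where $G:\mathbb R^d\to\mathbb R^p$ is $L$-Lipschitz and $\mathbb E\|\omega\|^2\le d$. Let $\sigma$ be $\sigma_2$ of the law of $x$, let $\Delta=\mathbb E\|x-x'\|$ for an independent copy $x'$, and put $\Theta=\Delta/\sigma$. If $\Theta\ge72$, then, for an absolute constant $C$,*
$$\Theta^2\log\frac\Theta{72}\le C\,d\log\Big(2+\frac{L\Delta}{\sigma^2}\Big).$$

The quantity $\Theta^2$ is a concentration dimension in the spirit of [17]. For finite point sets, related bounds arise in the theory of well-separated sets [18, 19]. The logarithm on the left cancels the one on the right in our application, which is why the next threshold has no logarithmic gap.

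**Theorem 4** (Critical latent dimension)**.** *Let $\mu_\ell$ be the law of $G_\ell(\omega)$, with $\omega\sim\mathcal N(0,I_d)$ and $G_\ell$ $L$-Lipschitz. Let Assumptions 1 and 2 hold.*

*(a) Suppose that Assumption 3 holds and $L\le p^A$ for a fixed $A$. If the equivalent holds for every label-blind representation, then $d/p^{2/3}\to\infty$.*

*(b) If $L=o(p^{1/6})$, the equivalent holds for every conditional representation. Generators with this bound and satisfying Assumption 1 exist whenever $d/p^{2/3}\to\infty$.*

*(c) If $L=o(\sqrt p/\log^2p)$, then $\mathbb E\|PKP-\tilde K\|\to0$ for every conditional representation. Generators with this bound and satisfying Assumption 1 exist whenever $d/\log^6p\to\infty$.*

There is no conflict with [1, Theorem 1]. Its hypothesis implies $\sigma_2=O(1)$, and under Assumption 1 and $L\le p^A$, Lemma 2 then forces $d\ge cp$. Thus the hypothesis of that theorem needs linearly many latent variables, its conclusion for all representations needs $d\gg p^{2/3}$, and the corrected conclusion is possible with polylogarithmically many.

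The experiment of [1] has $d=100$ and $p^{2/3}\approx102$. Part (a) is asymptotic and concerns the worst representation, so it makes no prediction about that particular network.

## 5. CONCLUSION

Under Assumptions 1–3, validity of the spiked equivalent for all Lipschitz representations forces a concentration mixture at scale $o(p^{1/6})$. For polynomially Lipschitz generators, it also forces a latent dimension much larger than $p^{2/3}$. The obstruction is that a representation can write any Lipschitz function of the data into the norm of its output, where a distance kernel detects it. Our criterion is exact for conditional representations with $k\ge2$. For label-blind ones we have a necessary condition and a sufficient condition at the same scale, but no exact criterion.

## APPENDIX A. PROOF OF LEMMA 1

**Lemma 3** (Pruning)**.** *Let $\mu$ be a law, $h>0$ and $0<\theta\le1/6$. There is a Borel set $B$ with*
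$$\mu(B)\le3/4,\qquad\mu(B^h)\le(1+\theta)\mu(B),\tag{4}$$
*and with the following property. If $\mu(B)\le1/4$ and $\mu_*=\mu(\cdot\mid B^c)$, then $\mu_*(|F-M|>t)\le2e^{-\theta t/(2h)}$ for every 1-Lipschitz $F$ with $\mu_*$-median $M$.*

*Proof.* The family of sets satisfying (4) contains $\emptyset$ and is closed under increasing countable unions. Starting from $B_0=\emptyset$, choose a member $B_{j+1}\supset B_j$ whose mass is within $2^{-j}$ of the supremum over members containing $B_j$. Then $B=\bigcup_jB_j$ is a member, and no member containing it has larger mass.

Suppose $\mu(B)\le1/4$, and let $U\subset B^c$ satisfy $0<\mu(U)\le1/2$. The set $B\cup U$ must violate the second condition in (4). Hence
$$\mu(U^h\cap B^c)\ge\mu(U^h\setminus B^h)\ge(1+\theta)\mu(U).$$
The sets $U_j=B^c\cap\{F>M+jh\}$ satisfy $U_{j+1}^h\cap B^c\subset U_j$, so $\mu_*(U_j)\le\frac12(1+\theta)^{-j}$. The same holds for $-F$. Finally, $(1+\theta)^{-\lfloor t/h\rfloor}\le2e^{-\theta t/(2h)}$. ∎

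Apply Lemma 3 with $\theta=1/6$ and $h=6\sigma_2(\mu)$. Since $\mu(B^h)\le7/8$, the function $\min(\operatorname{dist}(\cdot,B),h)$ has variance at least $\mu(B)h^2/8$. Thus $\mu(B)\le2/9$. Every law in the convex, weakly compact set $\mathcal V=\{\nu:\nu\le2\mu_*\}$ is therefore $72\sigma_2(\mu)$-concentrated and at most $3\mu$.

For $\phi$ continuous on the support of $\mu$, let $Q\phi(x)=\min_y\{\phi(y)+\gamma(\|x-y\|)\}$, the minimum being over that support. By Kantorovich duality and the minimax theorem, the least cost of transporting $\mu$ to an element of $\mathcal V$ is
$$\sup_\phi\min_{\nu\in\mathcal V}\Big(\int Q\phi\,d\mu-\int\phi\,d\nu\Big).$$
Given $\phi$, let $M$ be a $\mu_*$-median. Take $\nu=\mu_*(\cdot\mid\phi\ge M)\in\mathcal V$ and $A=\{\phi\le M\}$. Then $\mu(A)\ge1/4$, $\int\phi\,d\nu\ge M$, and $Q\phi\le M+\gamma(\operatorname{dist}(\cdot,A))$. ∎

## APPENDIX B. PROOF OF THEOREM 1

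We use three standard facts.

- For independent random vectors $v_j\in\mathbb R^m$, one has [20]
$$\mathbb E\Big\|\sum_jv_jv_j^{\mathsf T}\Big\|\le C\Big\|\sum_j\mathbb Ev_jv_j^{\mathsf T}\Big\|+C\log(2m)\,\mathbb E\max_j\|v_j\|^2.\tag{5}$$
- Schur's inequality states that $\|\{a_i^{\mathsf T}b_j\}\circ A\|\le\max_i\|a_i\|\max_j\|b_j\|\,\|A\|$.
- If $A$ has zero diagonal, averaging over a uniformly random subset $I$ gives the decoupling bound $\mathbb E\|A\|\le4\max_I\mathbb E\|A_{I,I^c}\|$.

**Step 1: preparation.** We may assume $h\ge\delta$, since $\delta\log^2p/\sqrt p\le C\delta p^{-1/4}$. Take independent pairs $(z_i,y_i)$, where $y_i$ is the coupled vector divided by $\sqrt p$. Both $z_i$ and $y_i$ have norm at most $R$ and second moment matrices of norm at most $C/p$. Put
$$\rho_i=\|z_i-y_i\|,\qquad\varepsilon=\delta p^{-1/4},\qquad\eta=C_0h\log p/\sqrt p.$$
Then $\sum_i\mathbb E\rho_i^4\le C\varepsilon^4$. Let $S$ and $S'$ be the Gram matrices of $Z$ and $Y=[y_1,\dots,y_n]$ with their diagonals set to zero. By (5),
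$$\mathbb E\|Z\|^2+\mathbb E\|Y\|^2+\mathbb E\|S\|\le C\log p.\tag{6}$$

For $C_0$ large, a fixed 1-Lipschitz function of $y_i$ is within $\eta$ of its mean, except with probability $p^{-10}$. With the same exception, $y_i$ is within $\eta$ of any fixed set of probability at least $1/4$. Apply the first fact to $\|y_i\|^2$ and, conditionally on $(z_j,y_j)$, to $y_i^{\mathsf T}z_j$ and $y_i^{\mathsf T}y_j$. Since $\|\mathbb Ey_i\|\le Cp^{-1/2}$ and $\mathbb E\rho_i\le\eta$, we get, for all $i,j$,
$$|S'_{ij}|\le C\eta,\qquad|\psi_i|+|S_{ij}|\le Cw_i,\qquad w_i:=\eta+\rho_i,\tag{7}$$
outside an event of probability $Cp^{-8}$. The matrices to be estimated have bounded entries, so this event is negligible below.

**Step 2: a weighted bound without logarithms.** We claim that
$$\mathbb E\|D_\rho S\|+\mathbb E\|D_\rho S'\|\le C\varepsilon.\tag{8}$$
Fix $I$, and let $A=(D_\rho S)_{I,I^c}$ and $B=\sum_{i\in I}\rho_i^2z_iz_i^{\mathsf T}$. The entries of $A^{\mathsf T}A$ are $z_j^{\mathsf T}Bz_{j'}$ with $j,j'\notin I$. Given $B$, their second moments are at most $C\|B\|_F^2/p^2$ if $j\ne j'$. They are at most $R^2\mathbb E\|Bz_j\|^2\le C\|B\|_F^2/p$ if $j=j'$. Using $2\rho_i^2\rho_{i'}^2\le\rho_i^4+\rho_{i'}^4$, we obtain
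$$\mathbb E\|A\|^4\le C\,\mathbb E\|B\|_F^2\le C\sum_{i,i'}\mathbb E\rho_i^4(z_i^{\mathsf T}z_{i'})^2\le C\sum_i\mathbb E\rho_i^4.$$
Decoupling proves the claim for $S$. The proof for $S'$ is identical.

**Step 3: Taylor expansion.** Let $q(t)=\int_0^1f''(\tau+st)\,ds$. For $i\ne j$, expansion around $\|z_i\|^2+\|z_j\|^2$ gives
$$\begin{aligned}K_{ij}={}&N_{ij}-2f'(\tau)S_{ij}+2f''(\tau)S_{ij}^2-2q(\psi_i+\psi_j)(\psi_i+\psi_j)S_{ij}\\&+O\big(S_{ij}^2(|\psi_i|+|\psi_j|+|S_{ij}|)\big).\end{aligned}\tag{9}$$
On the diagonal, $K_{ii}=N_{ii}-2f'(\tau)\|z_i\|^2+f_0+O(\psi_i^2)$.

The function $q$ extends from $[-\tau,2R^2]$ to a compactly supported Lipschitz function, whose Fourier transform has $L^1$ norm at most $C$. By Fourier inversion, entrywise multiplication by $q(\psi_i+\psi_j)$ increases operator norms by a factor at most $C$. The fourth term of (9) thus has norm at most $C\|D_\psi S\|$.

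Under (7), the remainder is dominated entrywise by $C(w_i+w_j)S_{ij}^2$. By Schur's inequality, $\{w_iS_{ij}^2\}=(Z^{\mathsf T}Z)\circ(D_wS)$ has norm at most $R^2\|D_wS\|$. Together, the fourth term, the remainder and the diagonal error have norm at most $C(\|D_wS\|+\max_iw_i)$. By (6) and (8), its expectation is at most $C(\eta\log p+\varepsilon)$.

It remains to prove the same bound for $S\circ S-JTJ^{\mathsf T}/p$. For $i\ne j$,
$$S_{ij}^2-S_{ij}'^2=(S_{ij}+S'_{ij})\big((z_i-y_i)^{\mathsf T}z_j+y_i^{\mathsf T}(z_j-y_j)\big).$$
Schur's inequality and (8) therefore allow us to replace $S\circ S$ with $S'\circ S'$, at cost $C\varepsilon$.

**Step 4: the quadratic term.** Let $\Omega_i=\mathbb Ey_iy_i^{\mathsf T}$ and $W_i=y_iy_i^{\mathsf T}-\Omega_i$. For symmetric $A$, we claim the following bound of Hanson–Wright type (compare [21]):
$$\mathbb E\langle W_i,A\rangle^2\le C\min(1,\eta^2)\|A\|_F^2/p.\tag{10}$$
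Write $\chi(y)=y^{\mathsf T}Ay$ and $s^2=\mathbb E\|Ay_i\|^2\le C\|A\|_F^2/p$. The bound with $1$ follows from $|\chi(y_i)|\le R\|Ay_i\|$.

For the other bound, let $M$ be a median of $\chi(y_i)$. Both sets $\{\pm(\chi-M)\le0,\ \|Ay\|\le2s\}$ have probability at least $1/4$. Since $\chi(y)-\chi(y')=(Ay+Ay')^{\mathsf T}(y-y')$, we have $|\chi(y_i)-M|\le\eta(\|Ay_i\|+2s)$ except with probability $2p^{-10}$. Also, $|\chi(y_i)-M|\le2R^2\|A\|_F$ always. This proves (10).

Now decompose, for $i\ne j$,
$$S_{ij}'^2=\langle\Omega_i,\Omega_j\rangle+\langle W_i,\Omega_j\rangle+\langle\Omega_i,W_j\rangle+\Gamma_{ij},\qquad\Gamma_{ij}=\langle W_i,W_j\rangle,$$
and set $\Gamma_{ii}=0$. The trace norm of $\Omega_i-\mathbb Ez_iz_i^{\mathsf T}$ is at most $2R\,\mathbb E\rho_i$. Hence the first term differs from $(JTJ^{\mathsf T})_{ij}/p$ by at most $C\eta/p$, and the missing diagonal is $O(1/p)$. By (10) and $\|\Omega_j\|_F^2\le C/p$, the next two terms form matrices of expected Frobenius norm at most $C\eta$.

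For $\Gamma$, decouple, condition on $(y_i)_{i\in I}$, and let $v_j=(\Gamma_{ij})_{i\in I}$ for $j\notin I$. By (10), the conditional expectation of $\sum_jv_jv_j^{\mathsf T}$ has norm at most $C\eta^2$ times the norm of the Gram matrix of the $W_i$. By (5) in dimension $p^2$ and (10), that Gram matrix has expected norm at most $C\log p$.

Moreover, $|\Gamma_{ij}|\le S_{ij}'^2+C/p$, so (7) gives $\max_j\|v_j\|^2\le C\eta^2(1+\|Y\|^2)$. Applying (5) conditionally yields $\mathbb E\|\Gamma_{I,I^c}\|^2\le C\eta^2\log^2p$. This proves the first assertion.

For (3), apply Lemma 1 with $\gamma(t)=t^4$. By (1), we may take $h=\max(1,72\sigma_2)$ and $\delta=3\sigma_4$. ∎

## APPENDIX C. PROOFS OF THEOREMS 2 AND 3

Since $P$ annihilates terms depending on one index only,
$$\tilde K-\hat K=P\{H_\tau(\psi_i,\psi_j)\}P,\qquad H_\tau(u,v)=\int_0^u\!\!\int_0^v\big(f''(\tau+s+t)-f''(\tau)\big)dt\,ds.\tag{11}$$
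As $|H_\tau(u,v)|\le C|uv|(|u|+|v|)$, it follows that $\|\tilde K-\hat K\|\le C\|\psi\|\|\psi^2\|$.

### C.1. Sufficiency in Theorem 2

Condition (ii) passes to Lipschitz images, so it suffices to treat the identity representation. Project $\mu'_\ell$ onto the ball of radius $R\sqrt p$, which preserves (ii). Couple $x_i$ with $x_i'\sim\mu'_\ell$ so that $\mathbb P(x_i\ne x_i')=o(1/n)$.

The trace of each covariance changes by $o(1)$, so $\sigma_2'\ge c$, and hence $\sigma_4'=o(p^{1/4})$. By Remark 1, $\sigma_4=o(p^{1/4})$ as well, and the right side of (3) vanishes.

Whp, $\psi$ equals the vector $\psi'$ with entries $\|x_i'\|^2/p-\tau/2$. On the ball, each entry is a $Cp^{-1/2}$-Lipschitz function with mean $O(p^{-1/2})$. By Cauchy–Schwarz,
$$\mathbb E\|\psi'\|\|\psi'^2\|\le Cn\,\sigma_2'(\sigma_4')^2p^{-3/2}\to0.\qquad∎$$

### C.2. Writing a Lipschitz function into the norm

Assume from now on that Assumption 3 holds. Test $\hat K-PKP$ on the difference of the $i$-th and $j$-th canonical vectors. With $t=\|z_i-z_j\|^2$, the resulting quadratic form equals
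$$2\big[f(t)-f(\tau)-f'(\tau)(t-\tau)\big]+f''(\tau)(\psi_i-\psi_j)^2+O(1/p).$$
The bracket is nonnegative, $f''(\tau)\ge c$, and $\frac1n\sum_i\psi_i\to0$ in probability. Hence, for any mixture satisfying Assumption 1,
$$\text{the equivalent holds}\ \Longrightarrow\ \max_i|\psi_i|\to0\text{ in probability}.\tag{12}$$
In both converses the equivalent holds for the identity. Therefore $\mu_\ell(\|x\|^2<p\tau/4)=o(1/n)$ for each $\ell$.

Call *modulation* a tuple of $O(p^{-1/2})$-Lipschitz functions $u_\ell:\mathbb R^p\to[-\frac12,\frac12]$ with $\int u_\ell\,d\mu_\ell=0$. Let $u\in\mathbb R^n$ be its vector of sample values, whose $i$-th entry is $u_\ell(x_i)$ for $x_i$ in class $\ell$. Define
$$\Phi_\ell(x)=\sqrt{1+u_\ell(x)}\ \frac x{\max(\|x\|/\sqrt p,\ \sqrt\tau/2)}.$$
These maps are $O(1)$-Lipschitz, and they are label-blind if all the $u_\ell$ coincide. They satisfy
$$\|\Phi_\ell\|^2\le\tfrac32p,\qquad\mathbb E\Phi_\ell\Phi_\ell^{\mathsf T}\preceq\tfrac6\tau\Sigma_\ell,\qquad\tfrac1p\mathbb E\|\Phi_\ell\|^2=1+o(1/n).$$
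So they form a representation, whose constant in Assumption 1 depends only on $R$.

For this representation, $\tau$ becomes $2+o(1/n)$, and whp the normalized squared norms are exactly $1+u_i$. If $\max_i|u_i|\to0$ in probability, then (11) and the continuity of $f'''$ give, in operator norm,
$$\tilde K-\hat K=\frac{f'''(2)}2P\big(u(u^2)^{\mathsf T}+u^2u^{\mathsf T}\big)P+o_{\mathbb P}\big(1+\|u\|\|u^2\|\big).\tag{13}$$

### C.3. Necessity in Theorem 2

Assume (i). We use the modulations $u_\ell=(F_\ell-\int F_\ell\,d\mu_\ell)/(4R\sqrt p)$ with $F_\ell$ 1-Lipschitz, clipped to $[-\frac12,\frac12]$ outside the ball. By (12), $\max_i|u_i|\to0$ in probability for each such sequence.

Call a modulation *simple* if it vanishes on all classes but one. For a simple modulation and $r\in\{2,4\}$, let $m_r=\mathbb E\sum_i|u_i|^r$. For each $\epsilon>0$, the variance of this sum is at most $\epsilon^rm_r+o(1)$. Consequently,
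$$m_r\ge c\ \Longrightarrow\ \sum_i|u_i|^r\ge m_r/2\quad\text{whp}.\tag{14}$$

Put $\beta=\sigma_4^4/p$. Combining (i), (3), (13) and $\|ab^{\mathsf T}+ba^{\mathsf T}\|\ge\|a\|\|b\|$ gives
$$\|Pu\|\|Pu^2\|\le O_{\mathbb P}(\beta^{1/4})+o_{\mathbb P}\big(1+\|u\|\|u^2\|\big).\tag{15}$$
A vector $v$ supported on class $\ell$ satisfies $\|Pv\|^2\ge(1-n_\ell/n)\|v\|^2\ge c\|v\|^2$, because $k\ge2$. For simple modulations, therefore,
$$\|u\|\|u^2\|\le O_{\mathbb P}(\beta^{1/4})+o_{\mathbb P}(1).\tag{16}$$

**Step 1: $\beta\to0$.** Suppose that $\beta\ge c$ along a subsequence, and choose a simple modulation with $m_4\ge c\beta$. By (14) and (16), whp
$$c\beta\le\|u^2\|^2\le\max_i|u_i|\cdot\|u\|\|u^2\|=o_{\mathbb P}(\beta^{1/4}),$$
which is a contradiction.

**Step 2: $\sigma_2=o(p^{1/6})$.** Choose a simple modulation $u^*$ with $m_2\ge c\sigma_2^2$. By (14), $\|u^*\|\ge c\sigma_2$ whp. Since $\|v^2\|\ge\|v\|^2/\sqrt n$ for every $v$, (16) gives $\sigma_2^3/\sqrt n\to0$.

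**Step 3: general modulations.** For any of our modulations,
$$\|u\|=O_{\mathbb P}(\sigma_2),\quad\|u^2\|=O_{\mathbb P}(\beta^{1/2}),\quad\|u-Pu\|=O_{\mathbb P}(\sigma_2/\sqrt p),\quad\|u^2-Pu^2\|=\|u\|^2/\sqrt n.$$
By Steps 1 and 2, removing $P$ from (15) costs $o_{\mathbb P}(1)$. Thus $\|u\|\|u\|_4^2\to0$ in probability, where $\|\cdot\|_4$ is the $\ell^4$ norm.

Apply this to $u^*$, $u$ and $(u^*+u)/2$. In any norm, the second largest of these three vectors is at least a third of the largest. One of them is among the two largest for both $\|\cdot\|$ and $\|\cdot\|_4$. Hence $\|u^*\|\|u\|_4^2\to0$, and so $\sigma_2^2\sum_iu_i^4\to0$ in probability.

Let $\gamma(t)=\min(\sigma_2^2t^4/p^2,1)$. We have $\mathbb E\exp(-\sigma_2^2\sum_iu_i^4)\to1$, and $1-e^{-t}\ge\frac12\min(t,1)$. Using independence and choosing a nearly worst $F$ for each $p$, we obtain
$$\max_\ell\sup_{F\ 1\text{-Lipschitz}}\int\gamma\Big(\Big|F-\int F\,d\mu_\ell\Big|\Big)d\mu_\ell=o(1/n).$$

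**Step 4: construction of $\mu_\ell'$.** We have $\gamma(t+2\sigma_2)\le8\gamma(t)+128\sigma_2^6/p^2$, and the last term is $o(1/n)$. By (1) and Lemma 1, $x\sim\mu_\ell$ can be coupled with a $72\sigma_2$-concentrated $y$ so that $\mathbb E\gamma(\|x-y\|)=o(1/n)$.

Set $x'=x$ if $\gamma(\|x-y\|)<1$, and $x'=y$ otherwise. Let $\mu'_\ell$ be the law of $x'$. Then $\mathbb P(x'\ne x)=o(1/n)$ and $\mathbb E\|x'-y\|^4=o(p/\sigma_2^2)$. By Remark 1 and Step 2,
$$\sigma_2'\le\sigma_2+o(1),\qquad(\sigma_4')^4\le C\sigma_2^4+o(p/\sigma_2^2)=o(p/\sigma_2^2).$$
This is (ii). ∎

### C.4. Proof of Theorem 3

**Step 1: no $k+2$ separated groups.** Fix $\epsilon>0$. Suppose that, along a subsequence, there are sets $A_0,\dots,A_{k+1}$ of $\bar\mu$-mass at least $\epsilon$, at mutual distances at least $\epsilon p^{1/6}$. The $k+1$ functions
$$b_j=\Big(1-\frac{2\operatorname{dist}(\cdot,A_j)}{\epsilon p^{1/6}}\Big)_+,\qquad1\le j\le k+1,$$
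vanish on $A_0$, and no two are nonzero at the same point. Some combination $\phi=\sum_j\alpha_jb_j$ with $\max_j|\alpha_j|=1$ has mean zero under each of the $k$ classes. Then $|\phi|\le1$, $\phi=0$ on $A_0$, and $\phi$ is constantly $1$ or $-1$ on some $A_j$.

For a fixed $\lambda>0$, use the label-blind modulation $\lambda p^{-1/3}\phi$. Let $a=P(\phi(x_i))_i$ and $b=P(\phi(x_i)^2)_i$. Their entries are bounded by $2$, and whp their squared norms lie in $[\epsilon^2n/4,\,n]$. By (13), whp
$$|a^{\mathsf T}(\tilde K-\hat K)b|\ge c\lambda^3\epsilon^4n.$$

On the other hand, (9) and the bound on its fourth term use no concentration. For the transformed data they give $PKP-\tilde K=P(E+E')P$, where
$$\|E\|\le C\max_i|\psi_i|(1+\|S\|)=O_{\mathbb P}(p^{-1/3}\log p),\qquad|E'_{ij}|\le C(S_{ij}^2+1/p).$$
Since $\mathbb ES_{ij}^2\le C/p$, Markov's inequality gives $|a^{\mathsf T}(PKP-\tilde K)b|\le Cn$ with probability at least $1/2$, for large $p$. Neither $c$ nor $C$ depends on $\lambda$. For $\lambda$ large, it follows that $\|PKP-\hat K\|\ge1$ with probability at least $1/3$ along the subsequence. This contradicts the hypothesis.

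**Step 2: decomposition.** By Step 1, there is $\epsilon=\epsilon_p\to0$ such that no $k+2$ sets of mass at least $\epsilon$ have mutual distances at least $h_0=\epsilon p^{1/6}$. Put $\theta=\sqrt\epsilon$.

Consider families of $m$ sets, each of mass at least $\epsilon$, at mutual distances at least $h_0$, and of total mass at least $1-(m-1)\theta$. The whole space is such a family, and $m\le k+1$ always. Take a family with $m$ maximal, and disregard its members of mass less than $8\epsilon$.

For each remaining member $V$, apply Lemma 3 to $\bar\mu(\cdot\mid V)$ with $h_0$ and $\theta$. We may take $B\subset V$. By (4),
$$\bar\mu(V\setminus B^{h_0})\ge\bar\mu(V)/8\ge\epsilon,\qquad\bar\mu\big((V\cap B^{h_0})\setminus B\big)\le\theta.$$
If $\bar\mu(B)\ge\epsilon$, replacing $V$ with $B$ and $V\setminus B^{h_0}$ would contradict maximality. So $\bar\mu(B)<\epsilon\le\bar\mu(V)/4$, and $\bar\mu(\cdot\mid V\setminus B)$ is $2\sqrt\epsilon\,p^{1/6}$-concentrated. The sets $V\setminus B$ miss a total mass of at most $k\theta+8(k+1)\epsilon\to0$. ∎

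## APPENDIX D. PROOFS OF LEMMA 2 AND THEOREM 4

### D.1. Proof of Lemma 2

Let $g\sim\mathcal N(0,I_p)$ be independent of $x$. For $t>0$, define
$$m(y)=\mathbb E[x\mid x+tg=y],\qquad e(t)=\mathbb E\|x-m(x+tg)\|^2.$$
The I-MMSE formula [22] expresses the mutual information as
$$I(x;x+t_0g)=\int_{t_0}^\infty e(t)\,t^{-3}dt.\tag{17}$$
We bound this quantity above using $d$, and below using concentration.

**Upper bound.** Let $\omega'=\omega+(t_0/L)\xi$, with an independent $\xi\sim\mathcal N(0,I_d)$. The chain rule, the capacity of the Gaussian channel and the relative entropy between two Gaussians give
$$\begin{aligned}I(x;x+t_0g)&\le I(\omega;\omega')+\frac{\mathbb E\|G(\omega)-G(\omega')\|^2}{2t_0^2}\\&\le\frac d2\log\Big(1+\frac{L^2}{t_0^2}\Big)+\frac d2.\end{aligned}\tag{18}$$

**Lower bound.** Fix $t$. The map $m$ is the gradient of the convex function
$$\Lambda(y)=t^2\log\mathbb E\exp\big((y^{\mathsf T}x-\|x\|^2/2)/t^2\big).$$
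With an independent copy $g'$ of $g$, put
$$\chi(x)=\frac{\Lambda(x+tg)-\Lambda(x+tg')}t,\qquad\varrho(x)=\|m(x+tg)-x\|+\|m(x+tg')-x\|.$$

We first compare $\chi$ with a linear function, using the Maurey–Pisier interpolation $g_s=g\sin s+g'\cos s$ [23]. We have
$$\chi(x)-x^{\mathsf T}(g-g')=\int_0^{\pi/2}\big(m(x+tg_s)-x\big)^{\mathsf T}\dot g_s\,ds.$$
Here $\dot g_s$ is standard Gaussian and independent of $(x,g_s)$. Hence
$$\mathbb E|\chi(x)-x^{\mathsf T}(g-g')|\le\tfrac\pi2\sqrt{e(t)}.\tag{19}$$

Next, convexity gives $t(\chi(x)-\chi(w))\le(m(x+tg)-m(w+tg'))^{\mathsf T}(x-w)$. Exchanging $x$ and $w$ as well, we find
$$t\,|\chi(x)-\chi(w)|\le\|x-w\|\big(\|x-w\|+\varrho(x)+\varrho(w)\big).\tag{20}$$
Fix $g,g'$. Let $M$ be a median of $\chi(x)$, and let $\bar\varrho^2=\mathbb E_x\varrho(x)^2$. Both sets $\{\pm(\chi-M)\le0,\ \varrho\le2\bar\varrho\}$ have probability at least $1/4$. Taking $w$ in these sets in (20) and using (1), we get
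$$\mathbb E_x|\chi(x)-M|\le18(\sigma^2+\sigma\bar\varrho)/t.$$

Now average over $g,g'$, using $\mathbb E\bar\varrho\le2\sqrt{e(t)}$ and (19). For $t\le\sigma$,
$$\Delta\le\mathbb E|(x-x')^{\mathsf T}(g-g')|\le\frac{36\sigma^2+76\,\sigma\sqrt{e(t)}}t.$$
Let $t_0=72\sigma^2/\Delta$. For $t_0\le t\le\sigma$, it follows that $e(t)\ge(\Theta t/152)^2$. So (17) is at least $(\Theta/152)^2\log(\Theta/72)$. Comparison with (18) finishes the proof. ∎

### D.2. Proof of Theorem 4

(a) Theorem 3 gives a set $V$ with $\bar\mu(V)\ge1/(k+2)$ such that $\bar\mu(\cdot\mid V)$ is $o(p^{1/6})$-concentrated. Choose $\ell$ with $\frac{n_\ell}n\mu_\ell(V)\ge\bar\mu(V)/k$, and let $\nu=\mu_\ell(\cdot\mid V)$. Then $\nu\le k\bar\mu(\cdot\mid V)$, so $\sigma_2(\nu)=o(p^{1/6})$.

Also $\nu\le C\mu_\ell$. Hence the mean of $\nu$ is bounded and, by (12), $\|x\|^2/p-\tau/2\to0$ in $\nu$-probability. It follows that $\Delta\asymp\sqrt p$ and $\sigma_2(\nu)\ge c$. In particular, $\Theta/p^{1/3}\to\infty$.

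Finally, $\nu$ is the image under $G_\ell$ of a conditioned Gaussian vector with second moment at most $Cd$. After rescaling that vector, Lemma 2 gives $\Theta^2\log p\le Cd\log p$, where $C$ depends on $A$. Thus $d/p^{2/3}\to\infty$.

(b) By Remark 1, $\sigma_4\le CL$, so condition (ii) of Theorem 2 holds with $\mu'_\ell=\mu_\ell$.

For existence, we may assume $d\le p$ by ignoring latent coordinates. Join each $i\in\mathbb Z/d\mathbb Z$ to $i+1,\dots,i+\lceil p/d\rceil$. For large $p$, this is a simple graph with at least $p$ edges. Keep $p$ of them, and let $G$ have one coordinate $\tanh\omega_i\tanh\omega_j$ for each kept edge $\{i,j\}$.

These coordinates are bounded, centered and uncorrelated, with a common positive variance. Degrees are at most $2\lceil p/d\rceil$, so $L^2\le4\lceil p/d\rceil=o(p^{1/3})$. Take the $G_\ell$ to be translates of $G$ by vectors of bounded norm.

(c) Apply Theorem 1 to the transformed mixture, with $y=x$ and $h=\max(1,CL)$.

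For existence, again assume $d\le p$. Form $B=\lfloor d/j\rfloor$ disjoint blocks of $j=\lceil\log_2(p+1)\rceil$ latent coordinates. Choose $p$ distinct nonzero vectors $v\in\{0,1\}^d$, each supported in one block, with at most $\lceil p/B\rceil$ per block.

Let $U\in[0,1]^d$ be obtained by applying the Gaussian distribution function to each entry of $\omega$, and let $G$ have coordinates $\cos(2\pi v^{\mathsf T}U)$. They are bounded, centered and uncorrelated, with variance $1/2$. Moreover,
$$L^2\le Cj\lceil p/B\rceil\le Cp\log^2p/d=o(p/\log^4p).$$
Translate $G$ as in (b). ∎

## REFERENCES

[1] M. E. A. Seddik, M. Tamaazousti, and R. Couillet, "Kernel random matrices of large concentrated data: the example of GAN-generated images," in *ICASSP*, 2019.

[2] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[3] R. Couillet and F. Benaych-Georges, "Kernel spectral clustering of large dimensional data," *Electron. J. Stat.*, vol. 10, 2016.

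[4] M. E. A. Seddik, C. Louart, M. Tamaazousti, and R. Couillet, "Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures," arXiv:2001.08370.

[5] D. Cohen-Steiner and A. C. de Vitis, "Spectral properties of radial kernels and clustering in high dimensions," arXiv:1906.10583.

[6] A. A. Amini and Z. S. Razaee, "Concentration of kernel matrices with application to kernel spectral clustering," arXiv:1909.03347.

[7] S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau, "Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime," arXiv:2310.18280.

[8] P. Pandit, Z. Wang, and Y. Zhu, "Universality of kernel random matrices and kernel regression in the quadratic regime," arXiv:2408.01062.

[9] S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. Mézard, and L. Zdeborová, "The Gaussian equivalence of generative models for learning with shallow neural networks," arXiv:2006.14709.

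[10] E. Tam and D. B. Dunson, "On the statistical capacity of deep generative models," arXiv:2501.07763.

[11] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[12] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, 1998.

[13] E. Milman, "On the role of convexity in isoperimetry, spectral gap and concentration," *Invent. Math.*, vol. 177, 2009.

[14] M. Krivelevich, "Expanders – how to find them, and what to find in them," in *Surveys in Combinatorics*, 2019.

[15] N. El Karoui, "On information plus noise kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[16] K. Funano and T. Shioya, "Concentration, Ricci curvature, and eigenvalues of Laplacian," *Geom. Funct. Anal.*, vol. 23, 2013.

[17] V. Pestov, "An axiomatic approach to intrinsic dimension of a dataset," *Neural Networks*, vol. 21, 2008.

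[18] S. Arora, S. Rao, and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *J. ACM*, vol. 56, 2009.

[19] J. Sherman, "Breaking the multicommodity flow barrier for $O(\sqrt{\log n})$-approximations to sparsest cut," in *FOCS*, 2009.

[20] J. A. Tropp, "The expected norm of a sum of independent random matrices: an elementary approach," in *High Dimensional Probability VII*, 2016.

[21] R. Adamczak, "A note on the Hanson–Wright inequality for random vectors with dependencies," *Electron. Commun. Probab.*, vol. 20, 2015.

[22] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inform. Theory*, vol. 51, 2005.

[23] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.
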